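# Limits of the Penalized Fischer-Burmeister Method on Smooth Monotone Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The semismooth Newton method based on the penalized Fischer-Burmeister function solves monotone complementarity problems with a strictly feasible point whenever the penalty weight $1-\lambda$ is positive. We show how far this guarantee extends when the Jacobian is bounded and Lipschitz continuous. For a fixed strictly feasible problem, starting point and tolerance, the method needs $O((1-\lambda)^{-2})$ iterations as $\lambda\to1$. One problem in three variables attains this bound, up to a logarithmic factor, from an open set of starting points; for $\lambda=1$ the iterates diverge. On a second monotone problem, which is solvable but not strictly feasible, every $\lambda$ admits an open set of starting points from which the distance to the solution set tends to infinity. Both examples force the method to use its gradient safeguard.

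**Key Words:** Nonlinear complementarity problem, NCP-function, monotone function, lower bound.

## 1 Introduction

Given a continuously differentiable $F:\mathbb R^n\to\mathbb R^n$, the problem NCP($F$) asks for a point $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0 .$$
A point is *strictly feasible* if $x>0$ and $F(x)>0$. An NCP-function $\phi$ vanishes exactly at the pairs $(a,b)\ge0$ with $ab=0$. It yields an equation operator and a merit function,
$$\Phi(x)=\big(\phi(x_i,F_i(x))\big)_{i=1}^n,\qquad \Psi(x)=\tfrac12\|\Phi(x)\|^2 .$$

Chen, Chen and Kanzow [4] added a penalty term to the Fischer-Burmeister function $\phi_{FB}(a,b)=a+b-\sqrt{a^2+b^2}$ of [7]:
$$\phi_\lambda(a,b)=\lambda\phi_{FB}(a,b)+(1-\lambda)a_+b_+ .$$
We allow $\lambda\in(0,1]$ and write $\Phi_\lambda,\Psi_\lambda$ for the associated functions. The merit function is continuously differentiable. For every $V$ in the C-subdifferential $\partial_C\Phi(x)$,
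$$\nabla\Psi(x)=V^T\Phi(x)=u+F'(x)^Tv,\qquad (u_i,v_i)=\nabla(\tfrac12\phi^2)(x_i,F_i(x)). \tag{1}$$
In [4], $\phi_\lambda$ is used in the following method of De Luca, Facchinei and Kanzow [5].

**Algorithm 1**

(S.0) Choose $x^0$, $\rho>0$, $p>2$, $\beta\in(0,1)$ and $\sigma\in(0,\frac12)$. Set $k=0$.

(S.1) Stop if $\nabla\Psi(x^k)=0$.

(S.2) Take $V\in\partial_C\Phi(x^k)$ and solve $Vd=-\Phi(x^k)$. If there is no solution, or if the test $\nabla\Psi(x^k)^Td\le-\rho\|d\|^p$ fails, set $d=-\nabla\Psi(x^k)$.

(S.3) Find the largest $\tau\in\{1,\beta,\beta^2,\dots\}$ with $\Psi(x^k+\tau d)\le\Psi(x^k)+\sigma\tau\nabla\Psi(x^k)^Td$.

(S.4) Set $x^{k+1}=x^k+\tau d$, increase $k$, and go to (S.1).

For monotone $F$, stationary points of $\Psi_\lambda$ are solutions [8, 4]. The level sets of $\Psi_1$ are bounded for uniform P-functions [6]. For $\lambda<1$ they are also bounded for strictly feasible monotone problems, which Algorithm 1 therefore solves [4].

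This leaves two questions. How fast does the guarantee deteriorate as $\lambda\to1$? (The experiments in [4] use $\lambda=0.95$.) And can strict feasibility be weakened to solvability? For other methods it can: the iterates of Solodov and Svaiter [10] converge on solvable monotone problems, and those of Sun [11] stay bounded if $F$ is also Lipschitzian. Level sets do not settle either question, since the iterates may visit only a small part of a level set.

We answer both questions with monotone $C^\infty$ functions whose derivatives of every order are bounded.

1. For a fixed strictly feasible problem with bounded Lipschitzian Jacobian, a fixed starting point and a fixed small tolerance, the worst-case number of iterations is $(1-\lambda)^{-2+o(1)}$ as $\lambda\to1$ (Theorems 6 and 7).
2. For $\lambda=1$, the example behind this lower bound traps Algorithm 1. It also traps every method whose steps satisfy an angle condition prescribed in advance and a mild bound on their length (Theorem 5).
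3. On one solvable problem in two variables, the distance from the iterates to the solution set can tend to infinity. This happens for every $\phi_\lambda$ and for a wide class of other NCP-functions (Theorem 9).

All negative results hold on open sets of starting points. We know of no earlier results of these kinds. In our examples the test in (S.2) rejects the Newton direction, so we make no claim about Newton methods without such a safeguard.

Three ideas come from earlier work. Spiral grooves are a classical way to prevent the convergence of gradient curves, see [1]; the difficulty here is to produce one from a monotone function. Our starting point is a smoothed and modified form of a monotone operator studied by Borwein and Wiersma [3]. Finally, derivatives are adjusted along a prescribed path, as in Section 4, in counterexamples for convex minimization [9, 2].

The norm is Euclidean, $c$ and $C$ are positive constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. By (1), a solution $d$ of the Newton equation at a point with $\Phi\neq0$ satisfies
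$$\nabla\Psi^Td=-\|\Phi\|^2,\qquad \|d\|\ge\frac{\|\Phi\|^2}{\|\nabla\Psi\|}\ge\frac{\|\Phi\|}{\|V\|}. \tag{2}$$
Thus $d$ is rejected exactly when $\rho\|d\|^p>\|\Phi\|^2$.

## 2 Properties of a Spiral Valley

Fix $\delta\in(0,1]$ and put $s_0=\delta/100$. We first construct a planar monotone map whose norm is constant on an annulus.

Let $I_0=[s_0/4,2s_0]$. Choose a $C^\infty$ function $m$ on $[0,\infty)$ with $m(s)=s$ near $0$, $m=1$ on $I_0$, $m'>0$ outside $I_0$, and $m(s)=2-1/s$ for large $s$. Let $\nu=(\cos\alpha,\sin\alpha)$, and let $J$ be the rotation by $\pi/2$. Set
$$\zeta=s\nu-m(s)J\nu,\qquad H(\zeta)=m(s)\nu .$$
Since $\|\zeta\|^2=s^2+m^2$ has positive derivative for $s>0$, the pair $(s,\alpha)$ is a system of coordinates on $\mathbb R^2\setminus\{0\}$. For $\xi\in\mathbb R^2$, we write $ds$ and $d\alpha$ for the derivatives of these coordinates in the direction $\xi$.

**Lemma 2** *The map $H:\mathbb R^2\to\mathbb R^2$ has the following properties.*

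1. *$H$ is $C^\infty$, and its $j$th derivative is $O((1+\|\zeta\|)^{-j})$.*
2. *The form $Q(\xi)=\xi^TH'(\zeta)\xi$ equals $m'\,ds^2+sm\,d\alpha^2$ for $\zeta\ne0$. It is positive definite whenever $s\notin I_0$.*
3. *$|\xi^TH'(\zeta)\zeta|\le C\,Q(\xi)^{1/2}$ for all $\zeta$ and $\xi$.*
4. *If $s\in I_0$, then $\nabla\alpha=J\nu/s$ and $\nabla s=\nu-J\nu/s$.*

**Proof.** Near the origin, $H(\zeta)=(I-J)^{-1}\zeta$ and $Q(\xi)=\frac12\|\xi\|^2$. Near infinity, $H$ is a smooth function of the polar angle and of $1/\|\zeta\|$, including the value $1/\|\zeta\|=0$. This proves Result 1. It also gives $H'(\zeta)\zeta=O(1/\|\zeta\|)$, so $Q(\zeta)$ is bounded.

Differentiation yields
$$\xi=(ds+m\,d\alpha)\nu+(s\,d\alpha-m'ds)J\nu,\qquad H'\xi=m'ds\,\nu+m\,d\alpha\,J\nu . \tag{3}$$
Results 2 and 4 follow. For a second direction $\tilde\xi$ we obtain
$$\xi^TH'\tilde\xi=m'\,ds\,d\tilde s+sm\,d\alpha\,d\tilde\alpha+mm'(d\alpha\,d\tilde s-ds\,d\tilde\alpha).$$
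As $mm'/s$ is bounded, this is at most $C\,Q(\xi)^{1/2}Q(\tilde\xi)^{1/2}$ in absolute value. Taking $\tilde\xi=\zeta$ proves Result 3. □

Next we pass to $\mathbb R^3$. We use orthonormal coordinates $(t,z)\in\mathbb R\times\mathbb R^2$ for both $x$ and $F(x)$, with the $t$-axis spanned by $\mathbf e=(1,1,1)/\sqrt3$. The symbols $x_i$ and $F_i$ still refer to the original coordinates. Put
$$\langle t\rangle=(t^2+500)^{1/2},\qquad L=\log\langle t\rangle,\qquad R=\frac{\langle t\rangle}{L^2},\qquad g=\frac1{\langle t\rangle L^2}.$$
Then
$$L\ge3,\qquad |R'|\le L^{-2},\qquad Rg=L^{-4},\qquad R\,(L^3/3)'=t/\langle t\rangle, \tag{4}$$
and $\int_t^\infty g\sim1/L$ as $t\to\infty$. From now on, $(s,\alpha)$ are the coordinates of $\zeta=z/R(t)$.

Let $I_1\subset(0,\infty)$ be a compact interval with $I_0$ in its interior. Let $\chi\ge0$ be smooth, compactly supported in $(0,\infty)$, and equal to $1$ on $I_1$. Let $P$ be smooth and $2\pi$-periodic, with $P(\vartheta)=\vartheta+s_0\vartheta^2/2$ on $[-1,1]$. Define
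$$\eta=\frac s{s_0}-1,\qquad \vartheta=\alpha+\frac{L^3}{3\kappa}\pmod{2\pi},\qquad w=s+\frac{s_0\eta^2}2+P(\vartheta),$$
where $\kappa\in(0,s_0^2]$ is so small that $3\kappa|w|\le1$ on the support of $\chi$. Note that $\partial_sw=s/s_0>0$. Our function is
$$F(t,z)=\Big(b_0-\Lambda\int_t^\infty g,\ \ (1+U)H(\zeta)\Big),\qquad U=\mu\,\chi(s)\,(L^3-3\kappa w)^{-1/3}. \tag{5}$$
The positive constants $\mu$ and $\Lambda$ are fixed in the next proof. Afterwards we choose $b_0$ with
$$0<b_0\le\mu\kappa/\Lambda,\qquad b_0<\Lambda\int_0^\infty g .$$

**Proposition 3** *For suitable $\mu$ and $\Lambda$, the function (5) has the following properties.*

1. *$F$ is $C^\infty$, and $F$ and each of its derivatives are bounded.*
2. *$F'(x)$ is positive definite for every $x$.*
3. *NCP($F$) has a strictly feasible point and exactly one solution.*

**Proof.** Result 1 follows from Result 1 of Lemma 2, the compact support of $\chi$, and the boundedness of all derivatives of positive order of $\log R$ and $L^3$.

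For a direction $(\xi_0,\xi)\in\mathbb R\times\mathbb R^2$, we have
$$R\,(\xi_0,\xi)^TF'(x)(\xi_0,\xi)=\Lambda L^{-4}\xi_0^2+\xi_0X+Y, \tag{6}$$
where
$$X=-(1+U)R'\,\xi^TH'\zeta+R\,\partial_tU\;\xi^TH,\qquad Y=(1+U)Q(\xi)+(\xi^TH)(\xi^T\nabla_\zeta U).$$
Here $\partial_t$ is taken at fixed $z$. Put $\tilde Q=Q(\xi)+L^{-4}\|\xi\|^2$ if $s\in I_1$, and $\tilde Q=Q(\xi)$ otherwise. This form is positive definite everywhere. We claim that, for a small fixed $\mu$,
$$Y\ge c\,\tilde Q,\qquad |X|\le CL^{-2}\tilde Q^{1/2}. \tag{7}$$
The first term of $X$ obeys this bound by (4) and Result 3 of Lemma 2. Hence (7) holds outside the support of $\chi$.

If $s$ is in the support of $\chi$ but not in $I_1$, then $Q(\xi)\ge c\|\xi\|^2$, $\nabla_\zeta U=O(\mu)$ and $R\,\partial_tU=O(L^{-3})$. This gives (7) for small $\mu$.

If $s\in I_1$, then $R\,\partial_tU=O(L^{-4})$, which gives the bound on $X$. By (3) and $\partial_sw\ge c$,
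$$(\xi^TH)(\xi^T\nabla_\zeta U)=\frac{\mu\kappa m\,(ds+m\,d\alpha)(\partial_sw\,ds+P'd\alpha)}{(L^3-3\kappa w)^{4/3}}\ge\mu L^{-4}(c\,ds^2-C\,d\alpha^2),$$
with $c$ and $C$ independent of $\mu$. Since $Q(\xi)\ge c\,d\alpha^2$, the bound on $Y$ follows for small $\mu$.

The constants in (7) do not depend on $\Lambda$. Hence (6) is positive definite for large $\Lambda$, which proves Result 2.

On the $t$-axis, $F(t\mathbf e)=(b_0-\Lambda\int_t^\infty g)\,\mathbf e$. This vanishes at some $t^*>0$ and is positive for $t>t^*$. So $t^*\mathbf e$ is a solution, and $t\mathbf e$ is strictly feasible for $t>t^*$. Uniqueness follows from strict monotonicity. □

The function $f=\frac12\|F\|^2$ has a valley that winds around the $t$-axis and descends toward infinity. The next result shows that its walls are steep compared with its floor.

**Proposition 4** *For every large $T$ there is an open set $\Omega_T\subset\{t>T\}$, containing balls of arbitrarily large radius, with the following properties.*

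1. *On the closure of $\Omega_T$, with constants independent of $T$,*
$$x_i\asymp t,\qquad \|F\|\ge1,\qquad \|F'\|=O(L^2/t),\qquad \|\nabla f\|\asymp\frac1{tL^2}.$$
2. *If $x\in\Omega_T$, $\|d\|\le\|x\|^{1/2}$ and $\nabla f(x)^Td\le-\frac\delta2\|\nabla f(x)\|\|d\|$, then $x+d\in\Omega_T$.*

**Proof.** Represent $\vartheta$ in $(-\pi,\pi]$, and consider the region $\eta^2+\vartheta^2\le\frac12$ as $t\to\infty$. There $s\in I_0$, so $\|H\|=\chi=1$. Also $\|z\|=O(R)=o(t)$ and $\|F'\|=O(1/R)$. This gives the first three estimates of Result 1. Moreover,
$$f=\tfrac12(1+b_0^2)+\frac{\mu-b_0\Lambda+o(1)}{L},\qquad \mu-b_0\Lambda>0. \tag{8}$$

Put $D=\frac{s_0}2(\eta^2+\vartheta^2)$. By (4) and Result 4 of Lemma 2, the gradients with respect to $x$ satisfy $R\nabla(\alpha+s)=\nu+o(1)$ and
$$R\nabla D=W+o(1),\qquad W=\eta\,\nu+\frac{s_0\vartheta-\eta}{s}\,J\nu+\frac{s_0\vartheta}{\kappa}\,\mathbf e . \tag{9}$$
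Locally, $L^3-3\kappa w$ differs from $-3\kappa(\alpha+s+D)$ by a constant. Differentiating $f$ therefore gives
$$\nabla f=\mu\kappa g\,(N+o(1)),\qquad N=W+\nu+b_1\mathbf e,\qquad b_1=\frac{b_0\Lambda}{\mu\kappa}\in(0,1]. \tag{10}$$
The bounded vector $\kappa\mathbf e-\nu-sJ\nu$ is orthogonal to $W$, and its inner product with $N$ is $\kappa b_1-1\le-\frac12$. Hence $\|N\|\asymp1$, which completes Result 1.

Let $\mathcal T$ be the tube $\eta^2+\vartheta^2<\frac14$, and let $f_T$ be the minimum of $f$ on $\overline{\mathcal T}\cap\{t=T\}$. Define
$$\Omega_T=\{x\in\mathcal T\mid t>T,\ f(x)<f_T\}.$$
By (8), $\Omega_T$ contains all points of $\mathcal T$ with sufficiently large $t$. The gradients of $\eta$, $\vartheta$ and $\alpha$ are $O(1/R)$, so $\Omega_T$ contains arbitrarily large balls.

Now let $x$ and $d\ne0$ be as in Result 2, and put $\hat d=d/\|d\|$. Since $\|d\|=o(R)$, the quantities $\eta,\vartheta,W,N$ change by $o(1)$ along the segment $[x,x+d]$. By (10), $N^T\hat d\le-\frac\delta2\|N\|+o(1)$ on this segment. So $f$ decreases along it when $T$ is large.

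We show that the segment stays in $\mathcal T$. This is clear if $\eta^2+\vartheta^2<\frac1{16}$ at $x$. Otherwise $|\vartheta|\ge\frac18$ or $|\eta|\ge\frac{\sqrt3}8$. In the first case the $\mathbf e$-component of $W$, and in the second its $J\nu$-component, has absolute value at least $1/(8s_0)>12/\delta$. As $\|N-W\|\le2$, we obtain
$$W^T\hat d\le-\tfrac\delta2(\|W\|-2)+2+o(1)\le-3+o(1).$$
By (9), $D$ decreases along the segment, which therefore stays in $\mathcal T$.

Finally, $f<f_T$ on the segment, so it cannot meet $\{t=T\}$. Hence $x+d\in\Omega_T$. □

## 3 Dependence on the Penalty Weight

First we consider NCP-functions without a penalty. The assumption of the next theorem holds for $\phi_{FB}$, for its $p$-norm variants with $p>1$, and for $\min\{a,b\}$.

**Theorem 5** *Let $\delta\in(0,1]$, and let $F$ be given by (5). Let $\phi$ be an NCP-function that is positively homogeneous of degree one and has a Hölder continuous gradient near $(1,0)$, with $\partial_b\phi(1,0)\ne0$. If $T$ is large and $x^0\in\Omega_T$, the following hold.*

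1. *Every sequence whose steps $d^k=x^{k+1}-x^k$ satisfy*
$$\|d^k\|\le\|x^k\|^{1/2},\qquad \nabla\Psi(x^k)^Td^k\le-\delta\|\nabla\Psi(x^k)\|\|d^k\|$$
*stays in $\Omega_T$. In particular, $\|\min\{x^k,F(x^k)\}\|\ge1$ for all $k$.*
2. *The iterates of Algorithm 1 satisfy $\|x^k\|\to\infty$. Here the required size of $T$ also depends on $\rho$ and $p$.*

**Proof.** Let $c_\phi=\partial_b\phi(1,0)$, and let $\gamma>0$ be the Hölder exponent. For bounded $b$ and $a\to\infty$, homogeneity gives
$$\partial_b\phi=c_\phi+O(a^{-\gamma}),\qquad \phi=c_\phi b+O(a^{-\gamma}),\qquad \partial_a\phi=\frac{\phi-b\,\partial_b\phi}a=O(a^{-1-\gamma}).$$
By (1) and Result 1 of Proposition 4,
$$\nabla\Psi=c_\phi^2\nabla f+O(L^2t^{-1-\gamma})=c_\phi^2\nabla f+o(\|\nabla f\|)$$
on the closure of $\Omega_T$. For large $T$, the angle condition for $\Psi$ thus implies the one in Result 2 of Proposition 4. Since $\min\{x,F(x)\}=F(x)$ on $\Omega_T$, this proves the first assertion.

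On $\Omega_T$ we have $\|\Phi\|\asymp1$ and $\|\nabla\Psi\|=O(1/T)$. By (2), the Newton direction is rejected for large $T$. So Algorithm 1 reduces to steepest descent with the Armijo rule, and it stays in $\Omega_T$. Every accumulation point of that method is stationary, but the closure of $\Omega_T$ contains no stationary point. Hence $\|x^k\|\to\infty$. □

The function $F$ does not depend on how the steps are computed, so they may be random or use past information.

For $\lambda<1$, the method eventually escapes from the valley. We next bound the time this can take on any smooth problem, by making the level set result of [4] quantitative.

**Theorem 6** *Let $F:\mathbb R^n\to\mathbb R^n$ be monotone with a bounded and globally Lipschitzian Jacobian, and let NCP($F$) have a strictly feasible point. For every $x^0$ and every tolerance $\psi_0>0$ there is a constant $C$ such that, for all $\lambda\in[\frac12,1)$, Algorithm 1 with $\phi_\lambda$ satisfies*
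$$\|x^k\|\le\frac C{1-\lambda}\quad\text{for all }k$$
*and reaches $\Psi_\lambda(x^k)\le\psi_0$ within $C(1-\lambda)^{-2}$ iterations.*

**Proof.** Put $\varepsilon=1-\lambda$. All constants below are independent of $\lambda$. Let $\Psi_\lambda(x)\le\Psi_\lambda(x^0)\le C$ and $y=F(x)$. Since $|\phi_\lambda(a,b)|\ge\lambda(2-\sqrt2)|\min\{a,b\}|$, all $x_i$ and $y_i$ are at least $-C$. Let $\hat x$ be strictly feasible and $\hat y=F(\hat x)$. Monotonicity gives
$$x^Ty\ge\hat y^Tx+\hat x^Ty-\hat x^T\hat y\ge c(\|x\|+\|y\|)-C .$$
If $\|x\|+\|y\|$ exceeds a suitable constant $C_0$, there is therefore an index $i$ with
$$x_iy_i\ge c(\|x\|+\|y\|),\qquad \min\{x_i,y_i\}\ge c. \tag{11}$$
As $\varepsilon x_iy_i\le\phi_\lambda(x_i,y_i)\le C$, we get $\|x\|+\|y\|\le C/\varepsilon$ on the whole level set. This proves the first assertion. It also shows that $u$ and $v$ in (1) are bounded on the level set.

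Next we bound the gradient from below. By monotonicity,
$$v^T\nabla\Psi_\lambda\ge u^Tv=\sum_j\phi_\lambda^2\,\partial_a\phi_\lambda\,\partial_b\phi_\lambda\,(x_j,y_j),$$
where the sum runs over the indices with $\phi_\lambda(x_j,y_j)\ne0$, and each term is positive. At the index in (11), we have $\phi_\lambda\ge c$, both partial derivatives are at least $c\varepsilon$, and their sum is at least $\lambda(2-\sqrt2)$. Hence $\|\nabla\Psi_\lambda(x)\|\ge c\varepsilon$.

On the compact set of pairs $(x,\lambda)$ with $\|x\|\le C_0$, $\lambda\in[\frac12,1]$ and $\Psi_\lambda(x)\ge\psi_0$, the gradient is continuous and nonzero. Thus
$$\|\nabla\Psi_\lambda(x^k)\|\ge c\varepsilon\quad\text{whenever }\Psi_\lambda(x^k)\ge\psi_0. \tag{12}$$

The search directions are uniformly bounded, gradient directions by (1) and accepted Newton directions by (2). Put $r=\|(a,b)\|$. Off the axes,
$$\|\nabla\phi_\lambda\|\le C(1+\varepsilon r),\qquad|\phi_\lambda|\le Cr(1+\varepsilon r),\qquad\|\nabla^2\phi_\lambda\|\le1/r+\varepsilon .$$
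So the continuous function $\nabla(\frac12\phi_\lambda^2)$ is Lipschitzian on discs of radius $O(1/\varepsilon)$, uniformly in $\lambda$. By (1) and the assumptions on $F'$, the gradient $\nabla\Psi_\lambda$ is uniformly Lipschitzian on the search segments.

While $\Psi_\lambda(x^k)\ge\psi_0$, both kinds of direction satisfy $-\nabla\Psi_\lambda^Td\ge c\|d\|^2$. The Armijo rule therefore gives $\tau\ge c$. A Newton step then reduces $\Psi_\lambda$ by at least $c\psi_0$, by (2). A gradient step reduces it by at least $c\varepsilon^2$, by (12). The iteration bound follows. □

The next result shows that neither exponent in Theorem 6 can be lowered.

**Theorem 7** *Let $F$ be given by (5), let $T$ be large (depending on $\rho$ and $p$), and let $x^0\in\Omega_T$. There is $c>0$ such that, for all $\lambda<1$ sufficiently close to $1$, Algorithm 1 with $\phi_\lambda$ satisfies*
$$\Psi_\lambda(x^k)\ge\frac14\quad\text{for all }k\le\frac{c}{(1-\lambda)^2\,|\log(1-\lambda)|^6},$$
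*and*
$$\sup_k\|x^k\|\ge\frac c{(1-\lambda)\,|\log(1-\lambda)|^4}.$$

**Proof.** Put $\varepsilon=1-\lambda$. At points of $\Omega_T$ with $\varepsilon t\le1$, we have
$$\Phi_\lambda=\lambda F+O(t^{-1}+\varepsilon t),\qquad v=\lambda^2F+O(t^{-1}+\varepsilon t),\qquad u=O(t^{-2}+\varepsilon).$$
By (1) and Result 1 of Proposition 4,
$$\|\nabla\Psi_\lambda-\lambda^2\nabla f\|\le C\,(L^4/t+\varepsilon tL^4)\,\|\nabla f\|. \tag{13}$$

Let $t_\lambda=c_0\,\varepsilon^{-1}|\log\varepsilon|^{-4}$. Choose $c_0$ small and $T$ large, both independently of $\lambda$. For small $\varepsilon$, the factor in front of $\|\nabla f\|$ in (13) is then at most $\frac1{10}$ on $\Omega_T\cap\{t\le t_\lambda\}$. On this set we also have
$$\tfrac14\le\Psi_\lambda\le C,\qquad \|\nabla\Psi_\lambda\|\le\frac C{tL^2}.$$
By (2), the Newton direction is rejected there. The resulting gradient step satisfies the assumptions in Result 2 of Proposition 4.

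Hence the iterates stay in $\Omega_T$ until their $t$-coordinate first exceeds $t_\lambda$. By Theorem 6 this must happen, which proves the second assertion.

For small $\varepsilon$, the $t$-coordinate of $x^0$ is below $t_\lambda/2$, so the iterates must cross $[t_\lambda/2,t_\lambda]$. All steps up to that time have length at most $1$, and those starting in this range have length at most $C/(t_\lambda\log^2t_\lambda)$. The crossing takes at least $c\,t_\lambda^2\log^2t_\lambda$ iterations, which gives the first assertion. □

## 4 Problems without Strictly Feasible Points

Now we keep the penalty and drop strict feasibility. For $x\in\mathbb R^2$, put
$$q(x)=\|x\|-x_1,\qquad A(x)=\exp(-q(x)^{-3}),\qquad G(x)=A(x)\nabla q(x)=\frac{A(x)}{\|x\|}\,(-q(x),\,x_2),$$
with $G=0$ on the ray $S=\{q=0\}=[0,\infty)\times\{0\}$.

For $j\ge1$, the $j$th derivative of $q$ is $O(\|x\|^{1-j})=O(q^{1-j})$. Hence $G$ is $C^\infty$, and $G$ and each of its derivatives are bounded. Moreover, $G$ is the gradient of an increasing convex function of the convex function $q$. So $G$ is monotone, and $S$ is the solution set of NCP($G$).

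We alter $G$ near a slowly rising curve so that gradient steps cannot cross it. In this section $t=x_1$, and
$$\Gamma(t)=\log\log t,\qquad \ell(x)=x_2-\Gamma(t).$$
We write $O^*(A)$ for a quantity bounded by $A$ times a fixed power of $t$.

Consider the region $\Gamma(t)-1\le x_2\le t^{1/8}$ for large $t$. There $q=x_2^2/(\|x\|+t)$ lies in $[t^{-1},t^{-3/4}]$. Hence $A\le e^{-t^2}$, and each derivative of $G$ is $O^*(A)$. Furthermore,
$$G'=A\big(3q^{-4}\nabla q\nabla q^T+\|x\|^{-3}(Jx)(Jx)^T\big).$$
This matrix has determinant $3A^2q^{-2}\|x\|^{-3}$ and trace at most $4t^4A$. Therefore
$$G'\succeq t^{-7}A\,I,\qquad \partial_1G_2=\partial_2G_1\le-t^{-7}A. \tag{14}$$

Let $y(t)=G(t,\Gamma(t))$. Along this curve, $q\sim\Gamma^2/(2t)$ and $dq/dt=(\Gamma\Gamma'-q)/\|x\|\sim-q/t$. Consequently
$$y_1<0<y_2,\qquad \frac{|y_1|}{y_2}\sim\frac{\Gamma}{2t},\qquad y_i'\sim-\omega y_i,\qquad \omega=\frac{24t^2}{\Gamma^6}. \tag{15}$$
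Define
$$B=\frac{-y_2'}{1-\Gamma'/t^2},\qquad M(t)=\begin{pmatrix}y_1'-\Gamma'B&B\\-B&B/t^2\end{pmatrix}.$$
Since $\Gamma'=1/(t\log t)$, (15) gives $B\sim\omega y_2$ and $M_{11}\sim\omega|y_1|$. Thus, for large $t$,
$$\tfrac12(M+M^T)\succeq t^{-7}A\,I,\qquad M_{21}\le-t^{-7}A. \tag{16}$$

**Proposition 8** *There are a number $T_0$ and a monotone $C^\infty$ function $F:\mathbb R^2\to\mathbb R^2$ with the following properties.*

1. *$F$ and each of its derivatives are bounded, and the solution set of NCP($F$) is $S$.*
2. *$F=G$ outside the strip $\Sigma=\{t\ge T_0,\ |\ell|\le e^{-t}\}$.*
3. *On $\Sigma$, we have $F=y(t)+O(e^{-t/2}A)$ and*
$$F'(x)=(1-\theta)\,G'(t,\Gamma(t))+\theta M(t)+O(e^{-t/2}A),$$
*where $\theta=\theta(x)\in[0,1]$. If $t\ge T_0+1$ and $|\ell|\le e^{-2t}$, then $\theta=1$.*

**Proof.** Both $M(t)$ and $G'(t,\Gamma(t))$ map the tangent $(1,\Gamma')$ to $y'$. Their difference is therefore $E(t)\nabla\ell^T$, where $E(t)$ is its second column. The vector $E$ and each of its derivatives are $O^*(A)$.

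Choose three smooth functions on $\mathbb R$:

- $h$ satisfies $0\le h'\le1$, $h(s)=s$ on $[-1,1]$, and $h'=0$ outside $[-2,2]$;
- $\chi_1$ has values in $[0,1]$, equals $1$ on $[-\frac12,\frac12]$, and vanishes outside $[-1,1]$;
- $\chi_2$ has values in $[0,1]$, vanishes on $(-\infty,0]$, and equals $1$ on $[1,\infty)$.

Set
$$K(x)=\chi_2(t-T_0)\,\chi_1(e^t\ell)\,e^{-2t}h(e^{2t}\ell),\qquad F(x)=G(x)+K(x)E(t),$$
with the added term equal to zero for $t\le T_0$. Result 2 is clear. Also $K=O(e^{-2t})$ and
$$\nabla K=\theta\,\nabla\ell+O(e^{-t}),\qquad \theta=\chi_2(t-T_0)\,\chi_1(e^t\ell)\,h'(e^{2t}\ell).$$
On $\Sigma$ we have $A(x)\sim A(t,\Gamma(t))$, because $\nabla\log A$ grows at most polynomially. Result 3 follows.

For large $T_0$, Result 3 together with (14) and (16) shows that $F'$ is positive definite on $\Sigma$. Hence $F$ is monotone. Both $F_1$ and $G_1$ are negative on $\Sigma$, so the solution set is unchanged. Finally, each derivative of $K$ grows at most exponentially in $t$, whereas $A\le e^{-t^2}$. So each derivative of $KE$ is bounded. □

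We consider continuous NCP-functions that are continuously differentiable for $a\ge2$, $0<|b|\le1$, and that satisfy there
$$c\le\partial_b\phi\le Ca^j,\qquad 0\le\partial_a\phi\le C(|b|+a^jb_+) \tag{17}$$
for some $j\ge0$. Every $\phi_\lambda$ with $\lambda\in(0,1]$ satisfies (17) with $j=1$. Higher powers of the penalty $a_+b_+$ are covered as well.

**Theorem 9** *Let $F$ be the function from Proposition 8, and let $\phi$ satisfy (17). There is a number $T$, depending on $\phi$, $\rho$ and $p$, such that Algorithm 1, started anywhere in*
$$\Omega=\{x\mid x_1>T,\ \log\log x_1<x_2<x_1^{1/8}\},$$
*generates an infinite sequence with $\operatorname{dist}(x^k,S)\to\infty$.*

**Proof.** Let $T$ be large, and let $x$ lie in the closure of $\Omega$. By (14), (16) and Proposition 8,
$$F_1<0<F_2,\qquad \partial_1F_1>0,\qquad \partial_1F_2<0 .$$
By (17), $u_1\le0\le u_2$ and $v_1<0<v_2$. Thus (1) and (14) give
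$$\partial_1\Psi(x)<0,\qquad\text{and}\qquad \partial_2\Psi(x)>0\ \text{ if }x\notin\Sigma. \tag{18}$$

Both $\Phi$ and $V$ are $O^*(A)$, and $\|\Phi\|\ge t^{-3}A$. By (2), the length of a Newton direction is at least a fixed negative power of $t$, whereas $\|\Phi\|^2\le e^{-t^2}$. So the Newton direction is rejected, and the step is
$$d=-\tau\nabla\Psi(x),\qquad 0<\tau\le1,\qquad \|d\|\le e^{-t^2}.$$

We show that $x\in\Omega$ implies $x+d\in\Omega$. By (18), the first coordinate increases. The upper boundary is not crossed, since $x_2$ decreases outside $\Sigma$, and $\Sigma$ is far from that boundary.

For the lower boundary, convexity of $\ell$ gives $\ell(x+d)\ge\ell(x)+\nabla\ell^Td$. This is positive if $\ell(x)>e^{-2t}$. It remains to prove $\nabla\ell^T\nabla\Psi<0$ when $0<\ell(x)\le e^{-2t}$. There $\theta=1$ and $\nabla\ell=(-\Gamma',1)$, so
$$\nabla\ell^T\nabla\Psi=(B-\Gamma'M_{11})\,v_1+B(t^{-2}+\Gamma')\,v_2+u_2-\Gamma'u_1+O(e^{-t/2}A\|v\|).$$
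Condition (17) yields
$$|v_1|\ge c|y_1|,\qquad v_2\le C\Gamma^{2j}y_2,\qquad u_2\le C\Gamma^{2j}y_2^2,\qquad |u_1|\le C|y_1||v_1| .$$
Dividing by $B|v_1|$ and using (15), we find
$$\frac{\nabla\ell^T\nabla\Psi}{B|v_1|}=-1+O\Big(\frac{\Gamma^{2j}}{\log t}\Big)+O\Big(\frac{\Gamma^{2j}\,t}{\omega}\Big)+o(1)=-1+o(1).$$
Hence all iterates lie in $\Omega$, and by (18) the method never stops.

The iterates are those of steepest descent with the Armijo rule, so every accumulation point is stationary. By (18) there is none. Therefore $x_1^k\to\infty$, and
$$\operatorname{dist}(x^k,S)=x_2^k>\log\log x_1^k\to\infty .\qquad\square$$

In this example $\Psi$ is extremely small on $\Omega$, and $\Psi(x^k)\to0$. A stopping test based on the merit function would therefore accept points arbitrarily far from every solution. Theorem 9 shows that strict feasibility in the convergence guarantee of [4] cannot be replaced by solvability, even for functions with bounded derivatives. Neither a different $\lambda$ nor a higher power of the penalty term changes this.
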